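# Limits of plug-in standardization for change point tests in linear models with heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Rice and Zhao (2025) obtain a Darling–Erdős limit for the residual CUSUM process of a heteroscedastic linear model standardized by its true covariance function. They implement the test with a sequential kernel estimator of this function. We study how far the limit extends to the implemented statistic, for a class of kernels containing those of Bartlett and Parzen. In their piecewise stationary model, every polynomially growing bandwidth $h=o(N)$ makes the test reject a true null hypothesis with probability tending to one. Sharper results hold if the data have eight moments, the covariate vector does not vanish, and the errors contain an independent Gaussian component. The Darling–Erdős limit then requires $h=o(\log\log N)$. For $\log\log N\ll h\ll N^{1/3}$, the squared statistic divided by $h$ converges to a Fréchet law mixed over a local time. With the Bartlett kernel and positively correlated scores, no diverging bandwidth $h=o(N)$ gives the nominal level, and we find the smallest attainable asymptotic size.

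## 1. Introduction

Tests for the stability of a regression are often applied to data whose variance also changes, and classical CUSUM tests may then be badly oversized. Remedies include the bootstrap (Zhou, 2013), simulation from an estimated limit (Górecki et al., 2018) and self-normalization that is invariant under time changes (Heinrichs and Mies, 2026). Horváth, Rice and Zhao (2025), henceforth HRZ, propose a simpler one. They standardize the CUSUM process at each time point by its own covariance matrix. The maximum then has an extreme value limit that does not depend on the variance changes.

Under the null hypothesis of no change, which we assume throughout, the model is
$$
y_i=\mathbf x_i^\top\beta+\epsilon_i,\qquad \mathbf x_i\in\mathbb R^d,\quad 1\le i\le N .
$$
Let $\hat\beta$ be the least squares estimator. The scores are $e_i=\mathbf x_i\epsilon_i$, and their estimates are $\hat e_i=\mathbf x_i(y_i-\mathbf x_i^\top\hat\beta)$. Given a kernel $K$ and a bandwidth $h$, put
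$$
\hat S_k=\sum_{i\le k}\hat e_i,\qquad \hat G_k=\sum_{i,j\le k}K\Big(\frac{i-j}{h}\Big)\hat e_i\hat e_j^\top,\qquad
\Sigma_k=\Big(1-\frac{2k}N\Big)\hat G_k+\frac{k^2}{N^2}\hat G_N .
$$
Let $T(A,w)=w^\top A^{-1}w$ if $A$ is positive definite, and $T(A,w)=0$ otherwise. We study
$$
V_N=\max_{1\le k<N}T_k^{1/2},\qquad T_k=T(\Sigma_k,\hat S_k).
$$
This is the statistic $V_N^{HET}(1/2)$ of HRZ, evaluated at the points $t=k/N$. Our convention for indefinite matrices is the one most favourable to the size of the test.

HRZ prove that
$$
\lim_{N\to\infty}P\{a(\log N)V_N\le x+b_d(\log N)\}=\exp(-2e^{-x})\quad\text{for all }x \tag{1.1}
$$
holds when $\Sigma_k$ is replaced by its population counterpart. Here $a(x)=(2\log x)^{1/2}$ and $b_d(x)=2\log x+\frac d2\log\log x-\log\Gamma(d/2)$. They also show that the kernel estimator is uniformly consistent. After their Theorem 3.4 they state without proof that (1.1) holds for the estimated matrices. Their simulations and applications use this version, with the Bartlett kernel and the bandwidth of Andrews (1991).

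We show that this extension fails for all polynomial bandwidths, even with independent normal errors. The reason is visible in the identity
$$
\Sigma_k=(1-k/N)^2\hat G_k+(k/N)^2(\hat G_N-\hat G_k).\tag{1.2}
$$
The difference $\hat G_N-\hat G_k$ need not be positive definite, even if the kernel is. While $N-k$ is of order $h$, its smallest eigenvalue crosses zero and comes within a bounded distance of it, whereas $|\hat S_k|^2$ is of order $h$. Under an additional smoothness assumption we find the limit law of the resulting peak. It forces $h=o(\log\log N)$. With positively correlated scores, the bias of the Bartlett estimator forces $h/\log\log N\to\infty$. The conflict gives a lower bound on the size of the test, and we show that the bound is attained.

It is well known that Darling–Erdős limits are sensitive to relative errors of order $1/\log\log N$ in the variance (Csörgő and Horváth, 1997). Our treatment of the last $O(h)$ observations draws on the fixed-$b$ asymptotics of Kiefer and Vogelsang (2005), applied to trimmed break tests by Cho and Vogelsang (2017). Weak convergence is not enough here, since the limiting statistic is unbounded. The closest probabilistic result is that of Sakarya and de Jong (2022) on the values of a scalar integrated process nearest to zero. We need an analogue for an eigenvalue of a matrix valued quadratic form, at a level that depends on the whole path. Finally, Preinerstorfer and Pötscher (2016) show that many autocorrelation robust tests have size one as a supremum over error distributions. The failure found here occurs at each fixed distribution.

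Section 2 deals with bandwidths larger than $\log\log N$. Section 3 treats the remaining bandwidths, gives the lower bound on the size, and shows how trimming repairs the test. Section 4 concludes. The proofs are in Appendices A and B.

## 2. Rapidly growing bandwidths

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $w^{\otimes2}=ww^\top$. The first assumption collects the conditions on the data in Theorem 2.2 of HRZ.

**Assumption 2.1.** (i) $m_l=\lfloor N\tau_l\rfloor$, where $0=\tau_0<\tau_1<\dots<\tau_{M+1}=1$ and $M\ge1$.

(ii) For $m_{l-1}<i\le m_l$ we have $\mathbf z_i=(\mathbf x_i^\top,\epsilon_i)^\top=\mathbf g_l(\mathbf u_i,\mathbf u_{i-1},\dots)$, with $\mathbf g_l$ measurable and $\{\mathbf u_i\}$ independent and identically distributed. For some $\nu>4$ and $\alpha>2$, $\|\mathbf z_i\|_\nu<\infty$ and $\|\mathbf z_i-\mathbf z^*_{i,j}\|_\nu\le Cj^{-\alpha}$. Here $\mathbf z_{i,j}^*$ is obtained by replacing $\mathbf u_{i-j},\mathbf u_{i-j-1},\dots$ with independent copies.

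(iii) $Ee_i=0$. If $\Gamma_l(j)$ is the lag $j$ autocovariance of the scores on segment $l$ and $D_l=\sum_j\Gamma_l(j)$, then $D_1$ and $D_{M+1}$ are non-singular.

Stationary data are included, since the $\mathbf g_l$ may coincide.

**Assumption 2.2.** $K(u)=\int\psi(z)\psi(z+u)\,dz$, where $\psi$ is piecewise polynomial, vanishes outside $[0,1]$, and satisfies $\int\psi^2=1$ and $\int\psi\ne0$. The bandwidth is non-random, $h\to\infty$ and $h/N\to0$.

A rectangular $\psi$ gives the Bartlett kernel and a triangular $\psi$ the Parzen kernel.

**Theorem 2.1.** *If Assumptions 2.1 and 2.2 hold, then*
$$
V_N^2/h^{1/2-2/\nu}\stackrel{P}{\to}\infty .
$$
*This remains true if $V_N$ is computed with a data-driven bandwidth $\hat h$ such that $\hat h/h\to1$ in probability.*

Hence if $h\ge N^\gamma$ for some $\gamma>0$, any critical value of order $(\log\log N)^{1/2}$ is exceeded with probability tending to one. This includes the finite sample critical values of HRZ. It also applies to their maximum norm statistic, which is at least $d^{-1/2}V_N$. For the Bartlett kernel, the bandwidth of Andrews (1991) has the form $\hat cN^{1/3}$, and it is covered whenever $\hat c$ converges in probability to a positive constant.

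The exact order of $V_N$ depends on how closely a discrete process approaches zero, so we need some smoothness.

**Assumption 2.3.** $\nu\ge8$ and $P\{\mathbf x_N=0\}=0$. For some $\sigma>0$ and each $N$, possibly on a larger probability space, $\epsilon_i=\epsilon_i'+\sigma\zeta_i$, where the $\zeta_i$ are independent standard normal variables, independent of $\{(\mathbf x_i,\epsilon_i'),\,i\le N\}$.

The constant $\sigma$ may be arbitrarily small, and $\epsilon'_i$ may be dependent and non-normal. Such a decomposition exists, for example, for invertible Gaussian ARMA errors that are independent of the covariates.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and define
$$
Y(s)=\int_s^\infty K(u-s)\,dW(u),\qquad H(s)=sI+\int_0^s\big(dW(u)Y^\top(u)+Y(u)\,dW^\top(u)\big),
$$
where the last integral is a backward Itô integral. For a symmetric matrix $A$, let $\lambda(A)$ be the smallest eigenvalue and $v(A)$ a corresponding unit eigenvector. Put
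$$
\Lambda_{\delta,L}=\lim_{\eta\downarrow0}\frac1\eta\int_\delta^L\big(v(H(s))^\top W(s)\big)^2\,1\{0<\lambda(H(s))<\eta\}\,ds,\tag{2.1}
$$
and let $\Lambda$ be the supremum of $\Lambda_{\delta,L}$ over rational $0<\delta<L$. Thus $\Lambda$ is a weighted local time of $\lambda(H)$ at zero. Its law depends only on $K$ and $d$.

**Theorem 2.2.** *Almost surely the limit (2.1) exists and $0<\Lambda<\infty$. If Assumptions 2.1–2.3 hold, $h/\log\log N\to\infty$ and $h^3/N\to0$, then*
$$
\lim_{N\to\infty}P\{V_N^2\le xh\}=E\exp(-\Lambda/x)\quad\text{for all }x>0 .
$$

Equivalently, $V_N^2/h$ converges to $\Lambda$ divided by an independent standard exponential variable. The condition $h^3/N\to0$ holds for every bandwidth in the consistency theorem of HRZ (their Theorem 2.3).

## 3. Slowly growing bandwidths and trimming

For small bandwidths the bias of the estimator matters. For $l\in\{1,M+1\}$ let
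$$
D_l^h=\sum_jK(j/h)\Gamma_l(j),\qquad B_{l,N}=(\log\log N)\,D_l^{-1/2}(D_l-D_l^h)D_l^{-1/2}.
$$
Let $\kappa(B)=E\exp(\vartheta^\top B\vartheta)$, where $\vartheta$ is uniform on the unit sphere of $\mathbb R^d$.

**Theorem 3.1.** *If Assumptions 2.1–2.3 hold, $h/\log\log N\to c\in[0,\infty)$, and $B_{l,N}\to B_l$ for $l\in\{1,M+1\}$, then for all $x$*
$$
\lim_{N\to\infty}P\{a(\log N)V_N\le x+b_d(\log N)\}
=\exp\big(-[\kappa(B_1)+\kappa(B_{M+1})]e^{-x}\big)\,Ee^{-c\Lambda/2}.
$$

For $c>0$ the limit is defective: a mass of $1-Ee^{-c\Lambda/2}$ escapes to infinity.

**Corollary 3.1.** *Under Assumptions 2.1–2.3, (1.1) can hold only if $h=o(\log\log N)$. It does hold if, in addition, $B_{1,N}\to0$ and $B_{M+1,N}\to0$.*

For uncorrelated scores, (1.1) is therefore equivalent to $h=o(\log\log N)$. For the Parzen kernel and $\alpha>3$ the bias is $O(h^{-2})$, so (1.1) holds if $(\log\log N)^{1/2}\ll h\ll\log\log N$. For the Bartlett kernel the bias is governed by
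$$
F_l=D_l^{-1/2}\Big(\sum_j|j|\,\Gamma_l(j)\Big)D_l^{-1/2},
$$
and there may be no valid bandwidth at all.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold, let $K$ be the Bartlett kernel, and let $F_1$ and $F_{M+1}$ be non-negative definite and not both zero. For a nominal level $0<\omega<1$, define $x_\omega$ by $\exp(-2e^{-x_\omega})=1-\omega$. Then*
$$
\begin{aligned}
&\min_{h}\ \liminf_{N\to\infty}P\{a(\log N)V_N>x_\omega+b_d(\log N)\}\\
&\qquad=1-\max_{c>0}\,(1-\omega)^{[\kappa(F_1/c)+\kappa(F_{M+1}/c)]/2}\,Ee^{-c\Lambda/2}\ >\ \omega,
\end{aligned}
$$
*where the minimum is over all non-random sequences with $h\to\infty$ and $h/N\to0$.*

For example, in the location model with Gaussian AR(1) errors and coefficient $0<\phi<1$, we have $F_l=2\phi/(1-\phi^2)$. The smallest attainable size then tends to one as $\phi\to1$.

Polynomial bandwidths can be used if the end of the sample is removed from the maximum, but the constant in (1.1) must then be changed. Let
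$$
V_N^\circ=\max_{1\le k\le N-h\log N}T_k^{1/2}.
$$

**Theorem 3.3.** *If Assumptions 2.1 (with $\nu\ge8$) and 2.2 hold, and $\log h/\log N\to\gamma\in(0,1)$, then for all $x$*
$$
\lim_{N\to\infty}P\{a(\log N)V^\circ_N\le x+b_d(\log N)\}=\exp\big(-2(1-\gamma)e^{-x}\big).
$$

## 4. Conclusion

Uniform consistency of a covariance function estimator does not justify its use in a Darling–Erdős statistic. Under Assumptions 2.1–2.3, the estimator of HRZ can preserve the limit only for bandwidths of smaller order than $\log\log N$. With the Bartlett kernel and positively correlated scores, no diverging bandwidth preserves it. Theorem 3.3 gives a valid alternative.

Our results do not affect Theorem 2.2 of HRZ, in which the covariance is known. They are also asymptotic, and so do not contradict the empirical sizes reported there for $N\le500$. We do not know the exact order of $V_N$ without Assumption 2.3, or when $h^3/N$ does not tend to zero. In those cases we have only the lower bound of Theorem 2.1.

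## Appendix A. Proofs of Theorems 2.1 and 2.2

Assumptions 2.1 and 2.2 are in force, and $C$ denotes a constant that may change. Let $S_k=\sum_{i\le k}e_i$. By Hölder's inequality, the scores satisfy the coupling bound of Assumption 2.1 in $L^{\nu/2}$.

We use two known results. Theorem 1 of Wu (2007), applied on each segment, gives
$$
\Big\|\max_{j\le n}|S_{k+j}-S_k|\Big\|_{\nu/2}\le Cn^{1/2}.\tag{A.1}
$$
By Aue et al. (2014), as stated in Lemma A.1 of HRZ, there is a $\varrho<1/2$ such that, for each $N$, we can define independent standard Brownian motions $W^{(1)},W^{(2)}$ with
$$
\max_{k\le m_1}\frac{|S_k-D_1^{1/2}W^{(1)}(k)|}{k^\varrho}+\max_{k\le N-m_M}\frac{|S_N-S_{N-k}-D_{M+1}^{1/2}W^{(2)}(k)|}{k^\varrho}=O_P(1).\tag{A.2}
$$

The matrix $Q=E\mathbf x_N^{\otimes2}$ is non-singular because $D_{M+1}$ is. Hence $\hat\beta-\beta=O_P(N^{-1/2})$. Since $\hat S_N=0$, the maximal ergodic theorem gives, uniformly in $k$,
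$$
\hat S_k=S_k+O_P(kN^{-1/2}),\qquad -\hat S_{N-k}=S_N-S_{N-k}+O_P(kN^{-1/2}).\tag{A.3}
$$
Write $k_*=\min(k,N-k)$, and $D^h(i)=\sum_jK(j/h)\Gamma_l(j)$ if $m_{l-1}<i\le m_l$.

**Lemma A.1.** *(i) $T_k\le C(k/h+1)$ for $k\le N/4$. Also $\hat G_N=O_P(N)$, even with the bandwidth $\hat h$ of Theorem 2.1.*

*(ii) If $\nu\ge8$, then uniformly in $h\le k\le N$,*
$$
\hat G_k=\sum_{i\le k}D^h(i)+O_P(h^{1/4}k^{3/4}),\qquad \hat G_N-\hat G_{N-k}=\sum_{i>N-k}D^h(i)+O_P(h^{1/4}k^{3/4}).
$$

*(iii) If $\nu\ge8$, then*
$$
\lim_{L\to\infty}\liminf_{N\to\infty}P\{T_k\le C|\hat S_k|^2/k_*\ \text{whenever }k_*\ge Lh\}=1.
$$

*Proof.* Let $\hat R_k(z)=h^{-1/2}\sum_{i\le k}\psi(i/h-z)\hat e_i$. Then
$$
\hat G_k=h\int\hat R_k^{\otimes2}\,dz,\qquad h^{-1/2}\hat S_k\int\psi=\int_{-1}^{k/h}\hat R_k\,dz .
$$
The Cauchy–Schwarz inequality gives $\hat S_k^{\otimes2}\preceq C(k/h+1)\hat G_k$. As $\Sigma_k\succeq\hat G_k/2$ for $k\le N/4$, the first claim follows.

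Define $R_k$ and $G_k$ with $e_i$ in place of $\hat e_i$. Uniformly in $k$,
$$
h\int|\hat R_k-R_k|^2dz\le Ch|\hat\beta-\beta|^2\sum_{i\le k}|\mathbf x_i|^4=O_P(hk/N).\tag{A.4}
$$
Let $h^{1/2}\Omega_j$ be the largest norm of a sum of consecutive $e_i$ with $|i/h-j|\le2$. By (A.1), $\|\Omega_j\|_{\nu/2}\le C$. Summation by parts gives $|R_k(z)|\le C\Omega_j$ for $|z-j|\le1$. Hence $\hat G_N=O_P(N)$. These bounds are pathwise, so they apply to any $\hat h\in[h/2,2h]$ after the windows are enlarged.

For (ii), note that $R_k(z)=R_N(z)$ for $z\le k/h-1$ and $R_k(z)=0$ for $z>k/h$. With $n=\lfloor k/h\rfloor$,
$$
G_k/h=\sum_{j=0}^{n-1}\int_{j-1}^jR_N^{\otimes2}dz+O(\Omega_n^2).
$$
We have $\sup_nn^{-3/4}\Omega_n^2=O_P(1)$, because $E\Omega_n^4\le C$. The summands are bounded in $L^2$. For $r\ge3$, replacing the $\mathbf u_i$ with $i\le(j+1)h$ by independent copies changes summand $j+r$ by $O(h^{1/2}(rh)^{-\alpha})$ in $L^2$, and makes it independent of summand $j$. The covariances are therefore uniformly summable.

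The Rademacher–Menshov inequality on dyadic blocks now shows that the centred sum is $O_P(n^{3/4})$ uniformly in $n$. Also $EG_k=\sum_{i\le k}D^h(i)+O(1)$, since $|Ee_ie_j^\top|\le C(1+|i-j|)^{-\alpha}$. By (A.4), $\hat G_k-G_k=O_P(k(h/N)^{1/2})$, which is within the stated error. The second expansion follows in the same way, with blocks counted from the right and (A.4) restricted to the last $k+h+1$ observations.

Finally, $D^h(i)\succeq0$, and $D^h(i)$ has a positive definite limit on the first and last segments. By (ii) and (1.2), the probability that $\Sigma_k\succeq k_*I/C$ whenever $k_*\ge Lh$ is close to one for large $L$. This proves (iii). ∎

We turn to the last $O(h)$ observations. Since $T_k$ is invariant under non-singular linear transformations of the covariates, we may take $D_{M+1}=I$. A bar denotes numbering from the right, as in $\bar e_i=e_{N+1-i}$. Let $W_h(s)=h^{-1/2}\sum_{i\le hs}\bar e_i$, and define $\hat W_h$ likewise from the $\hat e_i$. By (A.2) and (A.3), uniformly on compact sets,
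$$
W_h\Rightarrow W,\qquad \hat W_h-W_h=O_P((h/N)^{1/2}).\tag{A.5}
$$

For a càdlàg path $f$, define by integration by parts
$$
U_s(z)=\int_{(s,\infty)}\psi(u-z)\,df(u),\qquad H_f(s)=\int\big(U_0^{\otimes2}-U_s^{\otimes2}\big)dz,
$$
$$
Y_f(s)=\int\psi(s-z)U_s(z)\,dz=-\int_0^1K'(u)\big(f(s+u)-f(s)\big)du .
$$
On $[0,L]$, $H_f$ and $Y_f$ are locally Lipschitz functions of $f$ in the uniform norm on $[0,L+1]$. For $f=W_h$,
$$
H_f\Big(\frac mh\Big)-H_f\Big(\frac{m-1}h\Big)=\frac{\bar e_m^{\otimes2}}{h}+\frac{\bar e_mY_f^\top(m/h)+Y_f(m/h)\bar e_m^\top}{h^{1/2}}.\tag{A.6}
$$
Applying (A.6) to discretizations of $W$ shows that $H_W=H$ and $Y_W=Y$. Moreover,
$$
T_{N-m}=T\Big(\frac{\Sigma_{N-m}}h,\hat W_h\Big(\frac mh\Big)\Big),\qquad
\frac{\Sigma_{N-m}}h=\Big(1-\frac{2m}N\Big)H_{\hat W_h}\Big(\frac mh\Big)+\frac{m^2}{N^2}\frac{\hat G_N}h .\tag{A.7}
$$

Let $s\le s'\le s+2$ and $\Delta=f(s')-f(s)$, and let $\operatorname{osc}(s,s')$ be the oscillation of $f$ on $[s,s']$. The difference $U_s(z)-U_{s'}(z)-\psi(s'-z)\Delta$ is bounded by $C\operatorname{osc}(s,s')$ times the variation of $\psi$ on $[s-z,s'-z]$. Integration in $z$ gives
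$$
\begin{aligned}
&|H_f(s')-H_f(s)-\Delta Y_f^\top(s')-Y_f(s')\Delta^\top|\\
&\qquad\le C\operatorname{osc}(s,s')\big[\operatorname{osc}(s,s')+(s'-s)\operatorname{osc}(s',s'+1)\big].
\end{aligned}\tag{A.8}
$$

We will need conditional densities of $H_f(L)$. Call a continuous polynomial functional $\Psi$ of degree at most two *regular for* $\phi_1,\dots,\phi_r$ if the differential at zero of
$$
(\theta_1,\dots,\theta_r)\mapsto\Psi\Big(W+\sum_j\theta_j\int_0^\cdot\phi_j\Big),\qquad\theta_j\in\mathbb R^d,
$$
is almost surely onto.

The functional $H_f(L)$, with values in the symmetric matrices, is regular for Haar functions $\phi_1,\dots,\phi_d$ on disjoint subintervals of $(0,L)$. Indeed, its differential is $\sum_j(\theta_j\xi_j^\top+\xi_j\theta_j^\top)$, where $\xi_j=\int_0^\infty(K*\phi_j)\,dW$. The supports of the $K*\phi_j$ have distinct right endpoints, so these functions are linearly independent on $(0,\infty)$. Hence $\xi_1,\dots,\xi_d$ is almost surely a basis, and the differential is onto.

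**Lemma A.2.** *Let Assumption 2.3 hold. Let $\{\chi_j\}\cup\{\phi_j\}$ be a finite orthonormal family of compactly supported piecewise polynomials on $[0,\infty)$, and let $\Psi$ be regular for the $\phi_j$. There are $\sigma$-fields $\mathcal G_N$ with the following properties.*

*(i) The covariates, the integrals $\int\chi_j\,dW_h$, and all $\bar e_i$ for which the whole family vanishes at $i/h$, are $\mathcal G_N$-measurable.*

*(ii) With probability tending to one, $\Psi(W_h)$ has a conditional density $g_N$ given $\mathcal G_N$. The random functions $g_N$ are tight in $L^1$.*

*If $\hat\beta$ is $\mathcal G_N$-measurable, then (ii) also holds for $\Psi(\hat W_h)$.*

*Proof.* To each function $\phi$ in the family attach the $d$ vectors in $\mathbb R^N$ formed by the coordinates of $h^{-1/2}\phi(i/h)Q^{-1/2}\bar{\mathbf x}_i$, $i\le N$. By the ergodic theorem their Gram matrix tends to the identity in probability. Orthonormalize them, starting with those attached to the $\chi_j$. Let $\theta$ be the coordinates of $\bar\zeta$ along the vectors arising from the $\phi_j$. Let $\mathcal G_N$ be generated by all $\mathbf x_i,\epsilon_i'$ and the component of $\bar\zeta$ orthogonal to these vectors.

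Then (i) holds, and $\theta$ is conditionally standard normal. Also $W_h=W_h^0+\Phi_N\theta$, where $W_h^0$ and $\Phi_N$ are $\mathcal G_N$-measurable. The linear maps $\Phi_N$ converge in probability, uniformly in time, to $\theta\mapsto\sigma Q^{1/2}\sum_j\theta_j\int_0^\cdot\phi_j$.

Thus $\Psi(W_h)=p_N(\theta)$ for a tight sequence of $\mathcal G_N$-measurable quadratic maps $p_N$. By (A.5) and regularity, every limit law of $p_N$ is carried by the open set $\mathcal P$ of quadratic maps whose differential is onto somewhere.

For $p\in\mathcal P$ the differential is onto off the zero set of a non-zero polynomial. Near any other point, $p$ can be completed by coordinate functions to a diffeomorphism. A partition of unity and a change of variables show that $p(\theta)$ has a density, which is a continuous function of $p\in\mathcal P$ with values in $L^1$. This proves (ii). For the last claim, $\hat W_h-W_h$ is $\mathcal G_N$-measurable and tends to zero. ∎

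Let $\mathcal O$ be the open set of pairs $(A,y)$ such that $\lambda(A)$ is simple and $v(A)^\top y\ne0$.

**Lemma A.3.** *Almost surely:*

*(i) $s^*=\sup\{s:\lambda(H(s))\le0\}$ is positive and finite.*

*(ii) $\lambda(H(s^*))=0$ is simple, $v(H(s^*))^\top W(s^*)\ne0$, and $\lambda(H(s))<0$ for some $s$ arbitrarily close to $s^*$.*

*(iii) For rational $0<\delta<L$, the limit $\Lambda_{\delta,L}$ exists and is finite. It is positive if $\delta<s^*<L$, and zero if $\delta>s^*$.*

*Proof.* The increments of $H$ are stationary and finitely dependent, so $H(s)/s\to I$. The paths of $W$, $Y$ and $H$ are locally Hölder of order $0.45$. By (A.8), $H_{11}(s)=2W_1(s)Y_1(0)+O(s^{0.9})$ as $s\to0$. This takes negative values, by the law of the iterated logarithm. Hence (i) holds.

Fix $\delta<L$ and put $X(s)=H(s)-H(L)$ and $P(s)=W(s)-W(L)$. On $[\delta,L]$, the processes $X,P,Y$ depend only on the increments of $W$ after $\delta$. Given these increments, $(H(L),W(L))$ has a density. Indeed, $W(\delta)$ is conditionally normal. Given also the rest of $W$ apart from $d$ Haar coefficients in $(0,\delta)$, the matrix $H(L)$ is a map from $\mathcal P$ evaluated at those coefficients. It therefore suffices to study $A+X$ and $w+P$ for Lebesgue almost every non-random $(A,w)$.

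We claim that for almost every $A$, almost surely, $(A+X(s),Y(s))\in\mathcal O$ whenever $\lambda(A+X(s))=0$. Suppose this fails at $s$. Let $s'$ be the nearest point of a grid of mesh $\varepsilon$, and let $A'=A+X(s')$. By (A.8) and second order perturbation theory, for all small $\varepsilon$ one of the following holds:

- two eigenvalues of $A'$ lie in $[-\varepsilon^{0.4},\varepsilon^{0.4}]$;
- $|\lambda(A')|\le\varepsilon^{0.8}$ and $|v(A')^\top Y(s')|\le\varepsilon^{0.4}$.

For $A'$ in a bounded set, each case has $\mathrm{Leb}\otimes P$ measure $O(\varepsilon^{1.2})$. In the first case this follows from the Vandermonde factor in the eigenvalue density. In the second it follows from the normality of $Y(s')$. There are $O(1/\varepsilon)$ grid points, so Fatou's lemma proves the claim.

With time running downwards, $X$ is an Itô process. While $(A+X,Y)\in\mathcal O$, so is $\lambda(A+X)$, with locally bounded drift and continuous diffusion coefficient $2|v^\top Y|>0$. For almost every $A$ this is the case at almost all times. By the occupation time formula, the occupation measure of $\lambda(A+X)$ is absolutely continuous. Lebesgue's differentiation theorem, applied on the lines $A+yI$, gives existence and finiteness in (2.1).

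On $\{\delta<s^*<L\}$, the point $s^*$ is the first time in this direction at which $\lambda(A+X)$ reaches zero. It does not depend on $w$, so $v^\top(w+P)\ne0$ there for almost every $w$. By the claim, Girsanov's theorem and a time change, $\lambda(A+X)$ then behaves for a short time like a Brownian motion started at zero. Such a motion at once takes negative values and accumulates positive local time at zero. This proves (ii) and (iii). ∎

**Proof of Theorem 2.1.** Fix $L$. By (A.5), (A.7) and Lemma A.1(i),
$$
\big(\Sigma_{N-\lfloor s\hat h\rfloor}/\hat h,\ \hat W_{\hat h}(s)\big)\Rightarrow(H(s),W(s))\quad\text{on }[0,L].
$$
The largest of the last $O(h)$ values $|\hat e_i|$ is $o_P(h^{2/\nu})$. By (A.6) and (A.7), the largest jump $\varepsilon_N$ of the first component is therefore $o_P(h^{2/\nu-1/2})$. By Skorokhod's theorem we may assume that these limits hold almost surely.

On $\{s^*<L\}$, let $m$ be the largest integer not exceeding $L\hat h$ for which $\Sigma_{N-m}$ is not positive definite. Lemma A.3 shows that $m$ exists for large $N$ and that $m/\hat h\to s^*$. The matrix $A_N=\Sigma_{N-m-1}/\hat h$ satisfies $0<\lambda(A_N)\le\varepsilon_N$ and converges to $H(s^*)$. Hence
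$$
T_{N-m-1}\ge\frac{\big(v(H(s^*))^\top W(s^*)\big)^2+o(1)}{\varepsilon_N}.
$$
The numerator has a positive limit. Letting $L\to\infty$ completes the proof. ∎

The next lemma is the main step towards the exact limit. Its proof uses the compensator approach to Poisson limits (Durrett and Resnick, 1978) and the freezing argument of Fournier and Printems (2010).

**Lemma A.4.** *Let Assumption 2.3 hold, $0<\delta<L$ and $x>0$. Suppose that*
$$
(A_m,w_m)=\big(H_{W_h}(m/h),W_h(m/h)\big)+o_P(1/h)
$$
*uniformly in $\delta h<m\le Lh$. Then*
$$
P\Big\{\max_{\delta h<m\le Lh}T(A_m,w_m)\le xh\Big\}\to E\exp(-\Lambda_{\delta,L}/x).
$$
*The $o_P(1/h)$ terms change this event only on a set of probability $o(1)$.*

*Proof.* The index $m$ runs over $(\delta h,Lh]$. Put
$$
X_m=H_{W_h}(m/h)-H_{W_h}(L),\qquad P_m=W_h(m/h)-W_h(L),\qquad Y_m=Y_{W_h}(m/h).
$$
These depend only on the $\bar e_i$ with $i>m$. For a symmetric matrix $A$ and a vector $w$, let $\lambda_m=\lambda(A+X_m)$, $v_m=v(A+X_m)$ and $r_m=(v_m^\top(w+P_m))^2/x$. Define
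$$
\mathcal I(A,w)=1\Big\{\max_mT(A+X_m,w+P_m)\le xh\Big\},\qquad q^\eta(A,w)=\frac1{\eta h}\sum_mr_m1\{0<\lambda_m<\eta\}.
$$
We first prove that for fixed $w$ and continuous $g$ with compact support,
$$
\int\big(\mathcal I(A,w)-e^{-q^\eta(A,w)}\big)g(A)\,dA\stackrel P\to0\quad\text{as }N\to\infty\text{ and then }\eta\to0.\tag{A.9}
$$
By Fubini's theorem it is enough to take $A$ standard Gaussian and independent of the data, and to integrate along $A+yI$, $0\le y\le1$. Let $\mathcal F_m$ be generated by $A$, all $\mathbf x_i$ and $\epsilon_i'$, and the $\bar\zeta_i$ with $i>m$.

*Step 1: reduction to a covering problem.* We have $T(A',w')>xh$ if and only if $\lambda(A')>0>\lambda(A'-w'^{\otimes2}/(xh))$. Thus $\mathcal I(A+yI,w)=1$ exactly when $y$ lies in none of the intervals $(-\lambda_m,-\lambda_m+r_m'/h)$, where
$$
r_m'=h\Big[\lambda_m-\lambda\Big(A+X_m-\frac{(w+P_m)^{\otimes2}}{xh}\Big)\Big].
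$$
Here $0\le r'_m\le|w+P_m|^2/x$. Also $r_m'=r_m+O(1/h)$ when $P_m$ is bounded and $\lambda_m$ is separated from the other eigenvalues.

We replace these lengths with bounded predictable ones. Let $\varphi$ be a Lipschitz function with values in $[0,1]$ and compact support in $\mathcal O\times\mathbb R^d$. Let $\iota_m$ be the indicator that $\sum_{m<i\le m+b}\bar{\mathbf x}_i^{\otimes2}\succeq bQ/2$ for all $h^{1/12}\le b\le2h$. By the ergodic theorem, $E\iota_m\to1$ uniformly in $m$. Put
$$
\rho_m=\iota_m\,\varphi(A+X_{m+1},Y_{m+1},P_{m+1})\,r_{m+1},
$$
with $\rho_m=0$ for the last $m$.

The weak limit of $(A+X_m,Y_m,P_m)$ is continuous and lies in $\mathcal O\times\mathbb R^d$ at almost all times. So we can choose $\varphi$ to make
$$
h^{-1}\sum_m(|r_m-\rho_m|+|r'_m-\rho_m|)
$$
arbitrarily small in probability as $N\to\infty$. Replacing $r_m$ and $r_m'$ by $\rho_m$ changes $\mathcal I$ and $q^\eta$ by at most this amount in $L^1(dy)$, for every $\eta$. We fix $\varphi$, make this replacement, and write $\mathcal I(y)$ and $q^\eta(y)$ for the results. Let
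$$
J_m=(-\lambda_m,-\lambda_m+\rho_m/h),\qquad p_m(y)=P\{y\in J_m\mid\mathcal F_{m+1}\},\qquad q=\sum_mp_m .
$$
Note that $\int p_m=\rho_m/h$, so $\int q\le C$.

*Step 2: regularity of $q$.* We show that

(a) $\sum_m\int p_m^2\to0$ in probability;

(b) $q$ is tight in $L^1[-1,1]$;

(c) $\int_0^1|q-q^\eta|\to0$ in probability as $N\to\infty$ and then $\eta\to0$.

Let $\mu_m$ be the law of $-\lambda_m$ given $\mathcal F_{m+1}$, and let $\mu=h^{-1}\sum_m\rho_m\mu_m$. Suppose that $\rho_m\ne0$ and
$$
|\bar{\mathbf x}_{m+1}|+|\bar\epsilon'_{m+1}|\le1/\varepsilon,\qquad|v_{m+1}^\top\bar{\mathbf x}_{m+1}|\ge\varepsilon .\tag{A.10}
$$
By (A.6), as a function of $\bar\zeta_{m+1}$, the quantity $h^{1/2}(\lambda_{m+1}-\lambda_m)$ differs from
$$
2(v_{m+1}^\top Y_{m+1})(v_{m+1}^\top\bar{\mathbf x}_{m+1})(\bar\epsilon'_{m+1}+\sigma\bar\zeta_{m+1})
$$
by $O(h^{-1/2})$ in $C^1$ on bounded sets. So, uniformly in such $m$, $\mu_m$ is within $o(1)$ in total variation of a normal law with standard deviation of order $h^{-1/2}$.

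Let $\pi_h$ be the Fejér density whose Fourier transform is supported on $|t|\le h^{11/20}$. Both $\pi_h$ and $J_m$ live on scales smaller than $h^{-1/2}$. Hence, for these $m$,
$$
\int p_m^2=o(1/h),\qquad\int|p_m-h^{-1}\rho_m\,\mu_m*\pi_h|=o(1/h).
$$
For all $m$ both integrals are $O(\rho_m/h)$. The probability that $\rho_m\ne0$ and (A.10) fails tends to zero with $\varepsilon$, uniformly in $m$ and $N$. This is because $\bar{\mathbf x}_{m+1}\ne0$ almost surely, and $A+X_{m+1}$ has a bounded density given the data. We obtain (a), and also $\int|q-\mu*\pi_h|\to0$ in probability.

The Fourier transform of $\mu$ is $\hat\mu(t)=h^{-1}\sum_mZ_m$, where $Z_m=E[\rho_me^{-\mathrm it\lambda_m}\mid\mathcal F_{m+1}]$. Let $1\le|t|\le h^{11/20}$ and $b=\lceil h|t|^{-5/3}\rceil$, so that $h^{1/12}\le b\le2h$. For $m+b\le Lh$ we bound $E[Z_m\mid\mathcal F_{m+b}]$.

Replacing the index $m+1$ by $m+b$ in the definition of $\rho_m$ costs $O((b/h)^{1/2})$ in $L^2$, by (A.1) and (A.8). Where the new weight is non-zero, (A.8) and a second order expansion of $\lambda$ give
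$$
\lambda_m=\lambda_{m+b}-2(v_{m+b}^\top Y_{m+b})\,v_{m+b}^\top(P_{m+b}-P_m)+\mathrm{rem},\qquad\|\mathrm{rem}\|_2\le Cb/h .
$$
Given $\mathcal F_{m+b}$, the middle term is normal with variance at least $b/(Ch)$, because $\iota_m=1$. Therefore
$$
\|E[Z_m\mid\mathcal F_{m+b}]\|_2\le C\big((b/h)^{1/2}+|t|b/h+e^{-t^2b/(Ch)}\big)\le C|t|^{-2/3}.
$$
The variables $Z_m-E[Z_m\mid\mathcal F_{m+b}]$ are bounded, and orthogonal at lags of at least $b$. Only $O(b)$ indices were left out. Consequently
$$
E|\hat\mu(t)|^2\le C(b/h+|t|^{-4/3})\le C|t|^{-4/3}.
$$
Thus $\mu*\pi_h$ is bounded in probability in the Sobolev space of order $1/8$. Rellich's theorem gives (b).

For (c), let $k_\eta=\eta^{-1}1_{(0,\eta)}$. Since $E|\lambda_m-\lambda_{m+1}|\le Ch^{-1/2}$, both $q^\eta$ and $q*k_\eta$ are within $O(h^{-1/2}/\eta)$, in expected $L^1$ norm, of $h^{-1}\sum_m\rho_mk_\eta(\cdot+\lambda_{m+1})$. By (b), $q*k_\eta-q$ is small in $L^1[0,1]$ for small $\eta$, uniformly in large $N$. This proves (c).

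*Step 3: the uncovered set.* Fix $0<\varepsilon<1/2$ and form the product
$$
\mathcal E(y)=\prod_m\frac{1-1\{y\in J_m\}}{1-p_m(y)}
$$
in decreasing order of $m$. Stop just before the product of the denominators falls below $\varepsilon$. This rule is predictable, so $E\mathcal E(y)=1$ and $0\le\mathcal E\le1/\varepsilon$.

If $|y-y'|>C/h$, no $J_m$ contains both points. The conditional mean of the product of the two $m$th factors is then
$$
\frac{1-p_m(y)-p_m(y')}{(1-p_m(y))(1-p_m(y'))}\le1,
$$
and it equals one if either product has stopped. Hence $E\mathcal E(y)\mathcal E(y')\le1$. It follows that the integral of $\mathcal E-1$ over any subinterval of $[0,1]$ tends to zero in $L^2$. As $\mathcal E$ is bounded, $\int_0^1(\mathcal E-1)f\to0$ in probability, uniformly over $f$ in compact subsets of $L^1$. By (b) we may take $f(y)=e^{-q(y)}g(A+yI)$.

Let $\Pi=\prod_m(1-p_m)$. Then $0\le\mathcal E\Pi\le1$, and $\mathcal I=\mathcal E\Pi$ on $\{\Pi\ge\varepsilon\}$. Also $|\Pi-e^{-q}|\le\sum_mp_m^2$. By (a) and $\int q\le C$, the set $\{y:\Pi(y)<\varepsilon\}$ has measure at most $C/\log(1/(2\varepsilon))+o_P(1)$. Letting $\varepsilon\to0$ gives
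$$
\int_0^1(\mathcal I(y)-e^{-q(y)})\,g(A+yI)\,dy\stackrel P\to0.
$$
Together with (c), this proves (A.9).

*Step 4: the random level.* Changing $w$ to $w'$ changes $\mathcal I$ and $q^\eta$ in $L^1(dy)$ by at most $C\max_m|(w+P_m)^{\otimes2}-(w'+P_m)^{\otimes2}|$. So (A.9) is uniform over $w$ in bounded sets. Since $\mathcal I-e^{-q^\eta}$ is bounded, it is also uniform over $g$ in compact subsets of $L^1$.

Apply Lemma A.2 with $\chi_1=\delta^{-1/2}1_{(0,\delta]}$, Haar functions in $(0,\delta)$, and $\Psi(f)=H_f(L)$. The functions $\mathcal I$ and $q^\eta$ and the vector $W_h(L)$ are $\mathcal G_N$-measurable. Conditioning on $\mathcal G_N$ and using (A.9) with $g=g_N$, we get
$$
\lim_{\eta\to0}\limsup_{N\to\infty}\Big|E\big[(\mathcal I-e^{-q^\eta})(H_{W_h}(L),W_h(L))\big]\Big|=0.
$$
Each $H(s)$, $s>0$, has a density. Hence $xq^\eta(H_{W_h}(L),W_h(L))$ converges in distribution to the expression under the limit in (2.1). This gives the asserted limit without the $o_P(1/h)$ terms.

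Those terms move the endpoints of the $O(h)$ intervals of Step 1 by $o_P(1/h)$. They can therefore change the event only if $H_{W_h}(L)$ falls in a $\mathcal G_N$-measurable set of locally vanishing Lebesgue measure, or on a further event of probability $o(1)$. The tightness of $g_N$ completes the proof. ∎

**Lemma A.5.** *If Assumption 2.3 holds, then for all $x>0$*
$$
\lim_{\delta\to0}\limsup_{N\to\infty}P\Big\{\max_{m\le\delta h}T_{N-m}>xh\Big\}=0.
$$

*Proof.* On some subinterval of $(0,1)$, $K$ is a polynomial of degree $p\ge1$, with leading coefficient $k_p$. Choose $\delta_0>0$ and an interval $J\subset(\delta_0,1)$ such that $u-s$ lies in that subinterval for all $u\in J$ and $0\le s\le\delta_0$.

In Lemma A.2, let the $\chi_j$ span $1_{(3,4)}$ and the polynomials of degree less than $p$ on $J$. Let the $\phi_j$ be the normalized Legendre polynomial of degree $p$ on $J$ and $d$ Haar functions in $(3,4)$. Then $S_N$, and hence $\hat\beta$, is $\mathcal G_N$-measurable. The functional
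$$
\Psi(f)=\Big(k_p\int_Ju^p\,df(u),\ H_f(4)\Big)
$$
is regular, because its differential is block triangular and both diagonal blocks are onto. Write $(Z,A)=\Psi(\hat W_h)$ and $w_m=\hat W_h(m/h)$.

For $m\le\delta_0h$, both $H_{\hat W_h}(m/h)-w_mZ^\top-Zw_m^\top$ and $\hat G_N/h-A$ are $\mathcal G_N$-measurable, as is $w_m$. By (A.7),
$$
\Sigma_{N-m}/h=A_m^0+(1-2m/N)(w_mZ^\top+Zw_m^\top)+(m/N)^2A,
$$
with $A_m^0$ measurable with respect to $\mathcal G_N$.

If $w_m=0$, then $T_{N-m}=0$. Otherwise fix $A$ and move $Z$ along a line in the direction $w_m$. Suppose that $T_{N-m}>xh$ at two points of this line, a distance $z$ apart. The matrix is positive definite at the first point, so at the second it dominates $zw_m^{\otimes2}/|w_m|$. Hence $T_{N-m}\le|w_m|/z$ there, and so $z<|w_m|/(xh)$.

Summing over $m\le\delta h$, the pairs $(Z,A)$ in a given ball for which the maximum exceeds $xh$ have measure at most $C\delta\max_m|w_m|/x$. The tightness of $g_N$ in $L^1$ gives the result. ∎

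**Proof of Theorem 2.2.** If $h^3/N\to0$, then (A.5) and (A.7) show that Lemma A.4 applies to $(\Sigma_{N-m}/h,\hat W_h(m/h))$. Thus
$$
P\Big\{\max_{\delta h<m\le Lh}T_{N-m}\le xh\Big\}\to E\exp(-\Lambda_{\delta,L}/x).\tag{A.11}
$$
By Lemma A.5, $\inf_{\delta'<\delta}E\exp(-\Lambda_{\delta',\delta})\to1$ as $\delta\to0$. Together with Lemma A.3, this shows that $0<\Lambda<\infty$ almost surely.

By (A.1)–(A.3) and the law of the iterated logarithm, $\max_k|\hat S_k|^2/k_*=O_P(\log\log N)=o_P(h)$. Lemma A.1(i) and (iii) then give
$$
\lim_{L\to\infty}\limsup_{N\to\infty}P\Big\{\max_{k<N-Lh}T_k>xh\Big\}=0.
$$
The theorem follows from (A.11) and Lemma A.5 on letting $\delta\to0$ and $L\to\infty$. ∎

## Appendix B. Proofs of Theorems 3.1–3.3

Let $U(t)=e^{-t/2}W(e^t)$ be the stationary Ornstein–Uhlenbeck process in $\mathbb R^d$, and put
$$
u_\ell(x)=2\log\ell+d\log\log\ell-2\log\Gamma(d/2)+2x .
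$$
By Darling and Erdős (1956) and Horváth (1993),
$$
\lim_{\ell\to\infty}P\Big\{\sup_{0\le t\le\ell}|U(t)|^2\le u_\ell(x)\Big\}=\exp(-e^{-x}).\tag{B.1}
$$
The event in (1.1) has the form $\{V_N^2\le u_{\log N}(x)+o(1)\}$.

**Lemma B.1.** *Let $A_\ell\to I$ be symmetric matrices, and let $p_\ell=P\{\sup_{0\le t\le\ell}U^\top(t)A_\ell U(t)\le u_\ell(x)\}$.*

*(i) If $(\log\ell)(A_\ell-I)\to B$, then $p_\ell\to\exp(-\kappa(B)e^{-x})$.*

*(ii) If $(\log\ell)\,\vartheta^\top(A_\ell-I)\vartheta\to\infty$ uniformly on a non-empty open subset of the sphere, then $p_\ell\to0$.*

*Proof.* Split $[0,\ell]$ into $n$ equal blocks. At any stopping time $t$,
$$
U(t+s)=e^{-s/2}U(t)+U'(s),\tag{B.2}
$$
where $U'$ is an Ornstein–Uhlenbeck process started at zero and independent of the past. Replace the initial value of each block with an independent copy. After time $\log\ell$ this changes the process by $O_P(\ell^{-1/2})$. Before that time both versions are $O_P((\log\log\ell)^{1/2})$. We may therefore treat the blocks as independent stationary copies.

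(i) Let $x_0=x-|B|-1$. In one block, let $t_0$ be the first time at which $|U|^2\ge u_\ell(x_0)$. By (B.1), such a time exists with probability $O(1/n)+o(1)$. By orthogonal invariance, $\vartheta=U(t_0)/|U(t_0)|$ is uniform and independent of the process $|U|$.

By (B.2), at all times in $[t_0,t_0+\log\ell]$ with $|U|^2\ge u_\ell(x_0)$, the direction of $U$ is $\vartheta+o_P(1)$. At these times
$$
U^\top A_\ell U=|U|^2+2\vartheta^\top B\vartheta+o_P(1).
$$
When $|U|^2<u_\ell(x_0)$, the quadratic form is below $u_\ell(x)$ for large $\ell$. By (B.1) and (B.2), the probability that $t_0$ exists and $u_\ell(x_0)$ is reached again in the block after $t_0+\log\ell$ is $O(n^{-2})+o(1)$. So the probability of an exceedance in the block is
$$
E\big[1-\exp(-e^{-x+\vartheta^\top B\vartheta}/n)\big]+O(n^{-2})+o(1)=\kappa(B)e^{-x}/n+O(n^{-2})+o(1).
$$
Letting $\ell\to\infty$ and then $n\to\infty$ proves (i).

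(ii) Each block maximum of $|U|^2$ is $u_\ell(0)+O_P(1)$. The directions at the $n$ maximizers are independent and uniform. If one of them lies in the given open set, then $u_\ell(x)$ is exceeded, apart from an event of probability $o(1)$. Now let $n\to\infty$. ∎

Let $\mathcal K=\{k:h\log N\le k_*\le N/\log N\}$ and $\ell=\log(N/(h\log^2N))$.

**Lemma B.2.** *Let Assumptions 2.1 (with $\nu\ge8$) and 2.2 hold, and let $\log h/\log N\to\gamma\in[0,1)$. Then there are independent copies $U_1,U_{M+1}$ of $U$ such that*
$$
\max_{k\in\mathcal K}T_k=\max_{l\in\{1,M+1\}}\ \sup_{0\le t\le\ell}U_l^\top(t)D_l^{1/2}(D_l^h)^{-1}D_l^{1/2}U_l(t)+o_P(1).
$$
*Moreover,*
$$
\lim_{L\to\infty}\limsup_{N\to\infty}P\{T_k>\log\log N\text{ for some }k\notin\mathcal K\text{ with }k\le N-Lh\}=0.
$$

*Proof.* Uniformly on the left half of $\mathcal K$, Lemma A.1(ii) gives $\Sigma_k/k=D_1^h+O_P((\log N)^{-1/4})$. By (A.2) and (A.3), $k^{-1/2}(\hat S_k-D_1^{1/2}W^{(1)}(k))=O_P((\log N)^{-\varepsilon})$ for some $\varepsilon>0$. Passing from integer to real $k$ causes an error of the same type. Since $|W^{(1)}(k)|^2/k=O_P(\log\log N)$ uniformly, these errors change $T_k$ by $o_P(1)$. A logarithmic change of time gives the term $l=1$. The right half is treated in the same way with $W^{(2)}$.

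The ranges $h\le k_*\le h\log N$ and $k_*\ge N/\log N$ have logarithmic length $O(\log\log N)$. By (A.1)–(A.3) and (B.1), the maximum of $|\hat S_k|^2/k_*$ over them is $O_P(\log\log\log N)$. The second claim now follows from Lemma A.1(i) and (iii). ∎

**Proof of Theorem 3.1.** Here $\ell\sim\log N$, so $u_\ell(x)=u_{\log N}(x)+o(1)$. Also
$$
(\log\ell)\big(D_l^{1/2}(D_l^h)^{-1}D_l^{1/2}-I\big)\to B_l.
$$
By Lemmas B.1 and B.2,
$$
P\Big\{\max_{k\in\mathcal K}T_k\le u_{\log N}(x)\Big\}\to\exp\big(-[\kappa(B_1)+\kappa(B_{M+1})]e^{-x}\big).\tag{B.3}
$$
If $c=0$, then (A.11) and Lemma A.5 give $\max_{m\le Lh}T_{N-m}=O_P(h)=o_P(\log\log N)$, and the result follows from Lemma B.2.

If $c>0$, then $u_{\log N}(x)/h\to2/c$. The limit in (A.11) is continuous in $x$, so we may use the threshold $2h/c$ on that range:
$$
P\Big\{\max_{\delta h<m\le Lh}T_{N-m}\le 2h/c\Big\}\to E\exp(-c\Lambda_{\delta,L}/2).\tag{B.4}
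$$

It remains to show that the events in (B.3) and (B.4) are asymptotically independent. Let $n=\lfloor(\log N)^{1/2}\rfloor$. Up to $o_P(1)$, the maximum in (B.3) can be computed from $S_k$ and $S_{N-n}-S_{N-k}$, with the non-random matrices $kD_l^h$. This version depends only on the $\mathbf u_i$ with $i\le N-n$.

In the last $(L+1)h$ scores, replace these $\mathbf u_i$ with independent copies. This changes $W_h$ on $[0,L+1]$ by $O_P(h^{1/2}n^{-\alpha})=o_P(1/h)$. By Lemma A.4, the event in (B.4) therefore agrees, up to probability $o(1)$, with an event independent of $\{\mathbf u_i,\,i\le N-n\}$. The two limits multiply. Letting $\delta\to0$ and $L\to\infty$, and using Lemmas A.5 and B.2, completes the proof. ∎

**Proof of Corollary 3.1.** Sufficiency is Theorem 3.1 with $c=0$ and $B_l=0$. For necessity, suppose that $h/\log\log N\to c\in(0,\infty]$ along a subsequence.

If $c<\infty$, then by (B.4) the upper limit of the probability in (1.1) along it is at most $Ee^{-c\Lambda/2}<1$, for every $x$. If $c=\infty$, the probability tends to zero, by Theorem 2.2 where $h\le N^{1/4}$ and by Theorem 2.1 where $h>N^{1/4}$. Both cases contradict (1.1). ∎

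**Proof of Theorem 3.2.** For the Bartlett kernel,
$$
h(D_l-D_l^h)=\sum_j\min(|j|,h)\Gamma_l(j)\to D_l^{1/2}F_lD_l^{1/2}.
$$
Consider any subsequence along which $h/\log\log N\to c\in[0,\infty]$.

If $c=\infty$, the acceptance probability tends to zero, as in the previous proof. If $c=0$, it tends to zero by Lemmas B.1(ii) and B.2, because one of the $F_l$ has a positive eigenvalue. If $0<c<\infty$, then $B_l=F_l/c$, and by Theorem 3.1 it tends to
$$
f(c)=(1-\omega)^{[\kappa(F_1/c)+\kappa(F_{M+1}/c)]/2}\,Ee^{-c\Lambda/2}.
$$
The function $f$ is continuous and smaller than $1-\omega$, and it tends to zero as $c\to0$ and as $c\to\infty$. It therefore has a maximizer $c^*$, with $f(c^*)<1-\omega$. This proves the lower bound, and $h=c^*\log\log N$ attains it. ∎

**Proof of Theorem 3.3.** Since $K$ is Lipschitz, $D_l-D_l^h=O(1/h)$, so Lemma B.1(i) applies with $B=0$. Now $\ell\sim(1-\gamma)\log N$, which gives $u_{\log N}(x)=u_\ell(x-\log(1-\gamma))+o(1)$. The result follows from Lemma B.2. ∎

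## References

Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Aue, A., Hörmann, S., Horváth, L. and Hušková, M. (2014). Dependent functional linear models with applications to monitoring structural change. *Statistica Sinica* 24, 1043–1073.

Cho, C.-K. and Vogelsang, T.J. (2017). Fixed-b inference for testing structural change in a time series regression. *Econometrics* 5, 2.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Darling, D.A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23, 143–155.

Durrett, R. and Resnick, S.I. (1978). Functional limit theorems for dependent variables. *Annals of Probability* 6, 829–846.

Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 343–360.

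Górecki, T., Horváth, L. and Kokoszka, P. (2018). Change point detection in heteroscedastic time series. *Econometrics and Statistics* 7, 63–88.

Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

Horváth, L. (1993). The maximum likelihood method for testing changes in the parameters of normal observations. *Annals of Statistics* 21, 671–680.

Horváth, L., Rice, G. and Zhao, Y. (2025). Detecting multiple change points in linear models with heteroscedasticity. arXiv:2505.01296.

Kiefer, N.M. and Vogelsang, T.J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory* 21, 1130–1164.

Preinerstorfer, D. and Pötscher, B.M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

Sakarya, N. and de Jong, R.M. (2022). Negative powers of integrated processes. *Econometric Theory* 38, 339–369.

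Wu, W.B. (2007). Strong invariance principles for dependent random variables. *Annals of Probability* 35, 2294–2320.

Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. *Journal of the American Statistical Association* 108, 726–740.
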